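\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\mathrm{LR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Uniform Gaussian approximation in singular models]
{Uniform Gaussian Approximation of Maximum Likelihood Estimators
at Rate $n^{-1/2+\eta}$ in Compact Analytic Models with Singularities}
\author{Claude}
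\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider correctly specified i.i.d.\ models with a compact subanalytic parameter set and locally
analytic likelihood ratios whose envelopes have moments of high order. Neither identifiability nor
nonsingular Fisher information is assumed. For every $\eta>0$ we show that the law of the maximum
likelihood estimator is within $Cn^{-1/2+\eta}$ of the law of its counterpart in the Gaussian white
noise model with the same Hellinger geometry. The bound is uniform in the true parameter and over any
globally subanalytic family of identifiable events, so it involves no choice of scaling and no limit law.
The exponent $1/2$ cannot be improved. The same bound holds for the null laws of likelihood ratio
statistics, and gives uniformly valid confidence sets that shrink at the optimal Hellinger scale.
On compact parameter sets, the results cover normal laws folded by any finite orthogonal group, and
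finite Gaussian mixtures with positive weights or a common covariance, including all symmetric points
and all collisions of components.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and prior literature}

In a model with symmetries, the maximum likelihood estimator (MLE) changes its behavior as the true
parameter approaches a singular orbit. Mallik \cite{Mallik} proves orbit-Hausdorff consistency for the
folded normal and for Gaussian mixtures on compact sieves. For the folded normal he obtains a normal
limit when $\mu_0\ne0$ and, with known variance, an $n^{1/4}$ limit when $\mu_0=0$. Neither limit is
accurate uniformly in $\mu_0$, and he leaves uniform inference near the singularity as an open problem.
Our aim is one approximation to the law of the MLE that is accurate at all parameter values at once,
for a general class of analytic models.

When the information matrix is nonsingular, Berry--Esseen theorems provide such an approximation
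\cite{Pfanzagl,BBG,ShaoZhang}. Their constants blow up as the information degenerates. At a fixed singular
point there are limit laws for the likelihood ratio \cite{Chernoff,LiuShao,Drton,Watanabe}, for the
estimator when the information has corank one \cite{RCBR}, and for the Wasserstein error in strongly
identifiable mixtures \cite{LPRH}. Rates of estimation are studied in \cite{Brunel,HoNguyen,HeinrichKahn}.
Andrews and Cheng \cite{AndrewsCheng} give a uniform limit theory, without error bounds, when identification
is lost through the vanishing of a designated subvector. Gaussian approximations that avoid limit laws are
known for suprema of empirical processes \cite{CCK} and, under a nondegeneracy condition on the covariance,
for their maximizers \cite{ImaizumiOtsu}.

We compare the sample with the white noise experiment of Le Cam \cite{LeCam} and Nussbaum \cite{Nussbaum}.
Closeness of two experiments, or of two likelihood processes, does not make the laws of their maximizers
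close. For example, fold a planar normal law with identity covariance by the rotations of order $j$, and let
the true mean be zero. The MLE has size $n^{-1/4}$, and its angle enters the log-likelihood only at order
$n^{1/2-j/4}$. For $j\ge5$, a sup-norm approximation with error $n^{-1/2}$ says nothing about this angle.
We therefore approximate the likelihood in a Lipschitz norm on the quotient.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A deterministic stability theorem. For a subanalytic objective with a Gaussian linear term, the
probability that some $\eps$-Lipschitz perturbation moves the maximizer into or out of a given subanalytic set
is $O(\eps)$, uniformly in families (Theorem~\ref{thm:stab}).
\item The main result, Theorem~\ref{thm:main}. Under the compactness, analyticity and moment conditions of
Assumption~\ref{ass}, the sample and white noise MLEs have the same law up to $O(n^{-1/2+\eta})$ on
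subanalytic families of identifiable events, uniformly in the true parameter. Penalties are allowed, at a cost
proportional to their value at the truth. We know of no earlier uniform approximation of this kind
for singularities of arbitrary type, even with error $o(1)$.
\item Under the same assumption, uniform null approximations for likelihood ratio statistics and uniformly
valid confidence sets (Section~\ref{sec:inference}). Section~\ref{sec:examples} applies these to both models
of \cite{Mallik} on compact parameter sets.
\end{enumerate}

Several ingredients have precedents. The approximate maximizers in Section~\ref{sec:stab} are those of
Ekeland \cite{Ekeland}. Qualitative stability of tame optimization problems under generic linear terms is
proved in \cite{DIL}. The use of finitely generated ideals of analytic functions in singular models follows
Watanabe \cite{Watanabe}. Paying a factor $n^\eta$ for Taylor approximation of fixed degree on small pieces is
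a device familiar from Pila and Wilkie \cite{PilaWilkie}.

\section{Tame framework and argmax stability}\label{sec:stab}

This section is deterministic. It contains all the geometry needed to compare the laws of two maximizers.

\subsection{Definable sets and families}

We say \emph{definable} for globally subanalytic, that is, definable in the structure $\R_{\rm an}$.
Semialgebraic sets are definable, and so is the restriction to a compact box of a function analytic near it.
A family $(D_w)$ of subsets of $\R^r$ is definable if $\{(w,z):z\in D_w\}$ is, where $w$ is a
finite-dimensional parameter that need not be bounded. Families of functions are treated through their graphs.
We use four standard facts \cite{vdDM}.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item Definability is preserved by Boolean operations, products and projections.
\item A definable subset of $\R^l\times\R^r$ has a finite partition into $C^1$ cells that is compatible with
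finitely many given definable sets, and on whose cells finitely many given definable maps are $C^1$.
The nonempty fibers of a cell over $\R^l$ are connected $C^1$ submanifolds of $\R^r$.
In particular, the members of a definable family have a bounded number of connected components.
\item A definable family of nonempty sets has a definable selection.
\item A definable function $[1,\infty)\to\R$ is $O(t^N)$ as $t\to\infty$, for some $N$.
\end{enumerate}

Let $\gamma_r$ be the standard Gaussian measure on $\R^r$, and put $D^\eps:=D+[-\eps,\eps]^r$.

\begin{lemma}[Tubes]\label{lem:tube}
For a definable family $(D_w)$ in $\R^r$ there is $C$ such that $\gamma_r(D_w^\eps\setminus D_w)\le C\eps$
for all $w$ and all $\eps>0$.
\end{lemma}

\begin{proof}
Thicken $D_w$ by $[-\eps,\eps]$ in one coordinate at a time. The intermediate sets form definable families in
$(w,\eps)$, so they meet each coordinate line in at most $N$ intervals or points, with $N$ fixed. Each step
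adds length at most $2N\eps$ to every line in its direction. Fubini's theorem gives the bound $2rN\eps$.
\end{proof}

\subsection{Deterministic argmax stability under Lipschitz perturbations}

Let $S\subset\R^r$ be nonempty and compact, let $A:S\to\R$ be upper semicontinuous, and put
$\Phi_z(x):=A(x)+z\cdot x$. Define the set of \emph{$\eps$-optimal points} by
\[
E(z,\eps):=\{x\in S:\ \Phi_z(x')\le \Phi_z(x)+\eps|x'-x|\ \text{ for all }x'\in S\}.
\]
It contains every maximizer of every $\eps$-Lipschitz perturbation of $\Phi_z$.

\begin{theorem}[Tame argmax stability]\label{thm:stab}
Let $(S_w,A_w,B_w)$ be a definable family, with $S_w$ and $A_w$ as above and $B_w\subseteq S_w$.
There is $C$ such that, for all $w$ and all $\eps>0$,
\[
\gamma_r\{z:\ E_w(z,\eps)\text{ meets both }B_w\text{ and }S_w\setminus B_w\}\le C\eps .
\]
\end{theorem}

\begin{proof}
By (D2), partition $S_w$, definably in $w$, into a bounded number of $C^1$ manifolds on which $A_w$ is $C^1$.
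We call them strata. A point is \emph{$z$-critical} if the derivative of $\Phi_z$ along its stratum vanishes
there. Maximizers of $\Phi_z$ are $z$-critical. The set of near ties is
\[
T_{w,\eps}:=\{z:\ |\Phi_z(x)-\Phi_z(x')|\le2\eps|x-x'|\text{ for some $z$-critical points }x\ne x'\}.
\]

\noindent\textbf{Step 1 (near ties have measure $O(\eps)$).}
By (D3), choose such a pair $x,x'$ definably in $(w,\eps,z)$. Partition $\{(w,\eps,z):z\in T_{w,\eps}\}$ into
finitely many cells on each of which $x$ and $x'$ are $C^1$, each stays in a stratum of fixed index, and one
fixed coordinate $i$ satisfies $|x_i-x_i'|\ge|x-x'|/\sqrt r$. Fix a cell. Its fibers over $(w,\eps)$ are null
unless they are open. On an open fiber put $\Delta(z):=\Phi_z(x(z))-\Phi_z(x'(z))$. Criticality gives
$\nabla\Delta=x-x'$, and therefore
\[
\partial_i\Delta\ne0,\qquad |\Delta|\le2\sqrt r\,\eps\,|\partial_i\Delta| .
\]
Consider a closed segment of length $t\eps$ in direction $i$ that lies in the fiber and contains no zero of
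$\Delta$. The ratio of the larger to the smaller endpoint value of $|\Delta|$ is at least $e^{t/(2\sqrt r)}$.
If such segments existed for every $t\ge1$, with $(w,\eps)$ depending on $t$, then (D3) would produce a
definable function of $t$ with exponential growth. This contradicts (D4), so $t$ is bounded.

Since $\Delta$ is strictly monotone on any segment in direction $i$ within the fiber, it has at most one zero
there. All these segments thus have length $O(\eps)$. Each line meets the fiber in a bounded number of
them, so $\gamma_r(T_{w,\eps})\le C\eps$. By Lemma~\ref{lem:tube}, also $\gamma_r(T_{w,\eps}^\eps)\le C\eps$.

\smallskip
\noindent\textbf{Step 2 (optimal points are exact maximizers for a nearby $z$).}
Let $z\notin T_{w,\eps}^\eps$ and $x\in E_w(z,\eps)$. The gradient $u$ of $\Phi_z$ along the stratum of $x$
satisfies $|u|\le\eps$ at $x$. Put $z':=z-u$. Then $x$ is $z'$-critical and $z'\notin T_{w,\eps}$. Any
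maximizer $x'$ of $\Phi_{z'}$ satisfies
\[
0\le \Phi_{z'}(x')-\Phi_{z'}(x)\le2\eps|x'-x|,
\]
which forces $x'=x$. Hence $x$ is the unique maximizer of $\Phi_{z'}$.

\smallskip
\noindent\textbf{Step 3 (conclusion).}
Let $D_w$ be the set of $z$ for which $\Phi_z$ has a maximizer in $B_w$. By Step 2, the set in the theorem is
contained in $T_{w,\eps}^\eps\cup\big(D_w^\eps\cap(\R^r\setminus D_w)^\eps\big)$.
Apply Lemma~\ref{lem:tube} to $D_w$ and to its complement.
\end{proof}

\section{Analytic models: quotient coordinates and uniform approximation}\label{sec:main}

\subsection{Model, criteria, and the main theorem}

Let $\Theta\subset\R^p$ be compact and definable. Let $f_\theta$, $\theta\in\Theta$, be positive probability
densities with respect to a $\sigma$-finite measure $\nu$. The Hellinger pseudodistance and its null classes are
\[
\rho(\theta,\theta'):=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_{L^2(\nu)},\qquad
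[\theta]:=\{\theta'\in\Theta:\rho(\theta,\theta')=0\}.
\]
A class may be a finite orbit or may have positive dimension. A set is \emph{identifiable} if it is a union
of classes, and a function is identifiable if it is constant on classes.

\begin{assumption}[Locally analytic likelihood ratios]\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Each map $\theta\mapsto f_\theta(y)$ is continuous, and $\sup_\theta f_\theta\in L^1(\nu)$.
\item For every $\theta_*\in\Theta$ and $m\ge1$ there are an open set $U\subset\mathbb C^p$ containing
$[\theta_*]$ and a function $F\ge1$ with $\E_{\theta_*}F^m<\infty$ such that the following holds.
The ratio $L(\theta,y):=f_\theta(y)/f_{\theta_*}(y)$ extends from $U\cap\Theta$ to a function holomorphic in
$\theta\in U$ and measurable in $y$, with
\[
|L(\theta,y)|\le F(y)\quad(\theta\in U),\qquad L(\theta,y)\ge1/F(y)\quad(\theta\in U\cap\Theta).
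\]
\end{enumerate}
\end{assumption}

The neighborhood may shrink as $m$ grows. We do not require $\log f_\theta$ or $\sqrt{f_\theta}$ to extend
to $U$; for Gaussian mixtures they generally do not.

Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $f_{\theta_0}$, and let $W$ be the isonormal Gaussian process on
$L^2(\nu)$. With $u_\theta:=2(\sqrt{f_\theta}-\sqrt{f_{\theta_0}})$, define
\begin{equation}\label{eq:criteria}
\ell_n(\theta):=\sum_{i=1}^n\log\frac{f_\theta(Y_i)}{f_{\theta_0}(Y_i)},\qquad
\tilde\ell_n(\theta):=\sqrt n\,W(u_\theta)-\frac n2\|u_\theta\|_{L^2(\nu)}^2 .
\end{equation}
The second is the log-likelihood ratio when $2\sqrt{f_{\theta_0}}$ is observed in white noise of level
$n^{-1/2}$. Its law depends on the model only through $n\rho^2$.

Assumption~\ref{ass} with $m=3$, Cauchy's estimates and compactness give
$\rho(\theta,\theta')\le C|\theta-\theta'|$. By Dudley's theorem we may take
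$\theta\mapsto W(\sqrt{f_\theta})$ continuous, and $W^*:=\sup_\theta|W(\sqrt{f_\theta})|$ has all moments.
Probability spaces are taken complete. Events about maximizer sets are then measurable by the projection theorem.

\begin{theorem}[Uniform Gaussian approximation]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $(g_a,B_a)$ be a definable family in which each penalty
$g_a:\Theta\to[0,\infty)$ is lower semicontinuous and each $B_a\subseteq\Theta$ is identifiable. Put
\[
\widehat\Theta_n:=\arg\max_\Theta(\ell_n-g_a),\qquad \widetilde\Theta_n:=\arg\max_\Theta(\tilde\ell_n-g_a).
\]
For every $\eta>0$ there is $C$ such that, for all $n\ge1$, all $\theta_0\in\Theta$ and all $a$, any two of
\[
\Pp(\widehat\Theta_n\subseteq B_a),\quad \Pp(\widehat\Theta_n\cap B_a\ne\varnothing),\quad
\Pp(\widetilde\Theta_n\subseteq B_a),\quad \Pp(\widetilde\Theta_n\cap B_a\ne\varnothing)
\]
differ by at most $C\,(1+g_a(\theta_0))\,n^{-1/2+\eta}$.
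\end{theorem}

Taking $g_a=0$ and rectangles as events gives the following.

\begin{corollary}[Functionals of the MLE]\label{cor:functional}
Under Assumption~\ref{ass}, let $\psi:\Theta\to\R^l$ be definable and identifiable, not necessarily continuous.
For every $\eta>0$ there is $C$ such that all measurable maximizers $\hat\theta_n$ of $\ell_n$ and
$\tilde\theta_n$ of $\tilde\ell_n$ satisfy
\[
\sup_{\theta_0\in\Theta}\ \sup_{\text{\rm rectangles }I}
\big|\Pp(\psi(\hat\theta_n)\in I)-\Pp(\psi(\tilde\theta_n)\in I)\big|\le Cn^{-1/2+\eta}.
\]
\end{corollary}

The left side does not change when the coordinates of $\psi$ are centered and rescaled, in any way that depends
on $n$ and $\theta_0$. The bound therefore applies at whatever scales the estimator fluctuates.

\begin{remark}[Sharpness]
Take the Bernoulli model with $\Theta=[1/4,3/4]$ and $\theta_0=1/2$. The white noise MLE has no atom at an
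interior point, because the derivative of $\tilde\ell_n$ there is a nondegenerate normal variable. For even $n$,
$\Pp(\hat\theta_n=1/2)\asymp n^{-1/2}$, so the exponent $1/2$ is optimal. The set of rationals in $(1/4,3/4)$
shows that the theorem fails for general Borel events.
\end{remark}

Sections~\ref{sec:loc}--\ref{sec:proof} prove Theorem~\ref{thm:main}.

\subsection{Localization}\label{sec:loc}

We may assume $\eta\le3/8$. Put $\kappa:=\eta/3$ and $q:=4/\kappa\ge32$. Fix $\theta_*$, and take $U,F,L$ from
Assumption~\ref{ass} with $m=2q+1$. After shrinking $U$ and averaging $L(\theta,y)$ with
$\overline{L(\bar\theta,y)}$, we may assume that $L$ is real at real points.

Let $K\subset U\cap\R^p$ be a finite union of compact boxes with $[\theta_*]\subset\operatorname{int}K$, and put
$\Theta_*:=\Theta\cap K$. By compactness there is $\delta>0$ with $\rho(\cdot,\theta_*)\ge2\delta$ on
$\Theta\setminus\operatorname{int}K$. It suffices to prove the theorem for $\rho(\theta_0,\theta_*)<\delta$,
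since finitely many such sets cover $\Theta$. Any such $\theta_0$ lies in $\Theta_*$.

From now on $C$ and $c$ are positive constants independent of $(n,\theta_0,a)$. \emph{With high probability}
means outside an event of probability at most $Cn^{-1/2}$. We may assume that $n$ exceeds a fixed constant and that
\begin{equation}\label{eq:gsmall}
1+g_a(\theta_0)\le n^{1/2-\eta},
\end{equation}
as the theorem is otherwise trivial. We write $\E_*$ and $\E_0$ for expectation under $f_{\theta_*}$ and
$f_{\theta_0}$.

\begin{lemma}[Distant parameters]\label{lem:far}
With high probability, $\ell_n\le-cn$ and $\tilde\ell_n\le-cn$ on $\Theta\setminus\Theta_*$.
\end{lemma}

\begin{proof}
On this set $\rho(\cdot,\theta_0)\ge\delta$, so
\begin{equation}\label{eq:far}
\tilde\ell_n\le4\sqrt n\,W^*-2n\delta^2 ,
\end{equation}
and Markov's inequality handles $\tilde\ell_n$. By Assumption~\ref{ass}(i) and dominated convergence, the compact
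set $\Theta\setminus\operatorname{int}K$ is covered by finitely many balls, with centers $\vartheta_j$ in that set,
such that the supremum $\bar f_j$ of $f_\theta$ over the $j$th ball satisfies
$\|\bar f_j^{1/2}-f_{\vartheta_j}^{1/2}\|_{L^2(\nu)}\le\delta^2/4$. Then
$\int(\bar f_jf_{\theta_0})^{1/2}d\nu\le1-\delta^2/4$. By Markov's inequality for the square root,
$\prod_i(\bar f_j/f_{\theta_0})(Y_i)$ exceeds $e^{-n\delta^2/4}$ with probability at most $e^{-n\delta^2/8}$.
\end{proof}

\subsection{Finite-dimensional coordinates on the quotient}\label{sec:coord}

Cover $K$ by finitely many open polydiscs, with real centers $c_l$ and radii $r_l$, whose doubles lie in $U$.
Consider the holomorphic functions $h$ on their union whose scaled Taylor coefficients
\[
h_{l,\alpha}:=r_l^{|\alpha|}\,\partial^\alpha h(c_l)/\alpha!
\]
are real and square summable. Convergence in the norm $\|h\|$ of $\ell^2$ implies locally uniform convergence,
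so these functions form a closed subspace of $\ell^2$. By Cauchy's estimates it contains
$\xi(y):=L(\cdot,y)-\E_*L(\cdot,Y)$, and
\begin{equation}\label{eq:decay}
|\xi(y)_{l,\alpha}|\le CF(y)\,2^{-|\alpha|}.
\end{equation}
Let $\cH$ be the closure of $\cH_0:=\{\E_*[e\xi]:e\text{ bounded and measurable}\}$. Any vector orthogonal to
$\cH$ is almost surely orthogonal to $\xi$. By separability, $\xi\in\cH$ almost surely.

The space $\cH$ is usually infinite-dimensional. The next lemma shows that near any three points its elements are
linear functions of fixed coordinates, up to a very small relative error.

\begin{lemma}[Quotient coordinates]\label{lem:coord}
For every integer $J\ge1$ there is a measurable map $e=(e_1,\dots,e_r)$ with $|e|\le1$ for which the following
holds. Put $h_j:=\E_*[e_j\xi]$, $x(\theta):=(h_j(\theta))_{j\le r}$, and write $x=x(\theta)$, $x'=x(\theta')$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
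\item For $h\in\cH$ and $\theta,\theta'\in K$, we have $|h(\theta)-h(\theta')|\le C\|h\|\,|x-x'|$.
\item For any $\theta_0,\theta_1,\theta_2\in K$ there is a linear map $b:\cH\to\R^r$ of norm at most $C$ such that
\[
|h(\theta)-h(\theta')-b(h)\cdot(x-x')|\le Cs^J\|h\|\,|x-x'|
\]
whenever $h\in\cH$, $s>0$, and $\theta,\theta'\in K$ are within distance $s$ of $\{\theta_0,\theta_1,\theta_2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the division lemma (Lemma~\ref{lem:division}) on $K^2$ to the operator that sends $h$ to
$h(\theta)-h(\theta')$. This gives $h_1,\dots,h_{r'}\in\cH_0$ and a bounded linear map $\beta$, with values in
bounded holomorphic maps near $K^2$, such that
\begin{equation}\label{eq:div}
h(\theta)-h(\theta')=\sum_{j\le r'}\beta_j(h)(\theta,\theta')\,\big(h_j(\theta)-h_j(\theta')\big).
\end{equation}
This proves (a), which remains true when further coordinates are added.

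Apply the division lemma again, on $K^3$, to the operator
\[
Th(\theta_0,\theta_1,\theta_2):=\big(\partial^\alpha\beta(h)(\theta_i,\theta_k)\big)_{|\alpha|<J,\ 0\le i,k\le2}.
\]
We obtain $h_{r'+1},\dots,h_r\in\cH_0$ and $\beta'$ with $Th=\sum_{j>r'}\beta_j'(h)\,Th_j$. Given the three points,
set $b_j(h):=\beta'_j(h)(\theta_0,\theta_1,\theta_2)$ for $j>r'$ and $b_j(h):=0$ otherwise.
The residual $\bar h:=h-\sum_jb_j(h)h_j$ has $\|\bar h\|\le C\|h\|$. By linearity, all derivatives of
$\beta(\bar h)$ of order less than $J$ vanish at each $(\theta_i,\theta_k)$. Cauchy's estimates give
$|\beta(\bar h)(\theta,\theta')|\le Cs^J\|h\|$ for $s$ below a fixed constant, and boundedness gives it for larger $s$.
Now (b) follows from \eqref{eq:div} applied to $\bar h$.

Each $h_j$ has the form $\E_*[e_j\xi]$ with $e_j$ bounded. A common rescaling makes $|e|\le1$ and changes only the constants.
\end{proof}

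Fix an integer $J\ge p/\kappa$ and these coordinates. They do not depend on $\theta_0$. For $\theta\in\Theta_*$ put
\[
x_0:=x(\theta_0),\qquad \xi_0:=\frac{\xi}{L(\theta_0,\cdot)},\qquad
v_\theta:=\frac{f_\theta}{f_{\theta_0}}-1=\xi_0(\theta)-\xi_0(\theta_0),\qquad \chi(\theta):=\E_0v_\theta^2 .
\]
Then $\E_0\xi_0=0$. With $\Lambda:=CF^2$ for a large constant $C$, we have almost surely, for $\theta,\theta'\in\Theta_*$,
\begin{equation}\label{eq:Lambda}
\|\xi_0\|\le\Lambda,\qquad |v_\theta-v_{\theta'}|\le\Lambda|x-x'|,\qquad
\Lambda^{-1}\le1+v_\theta\le\Lambda,
\end{equation}
and $\E_0\Lambda^q\le C\E_*F^{2q+1}\le C$. In particular, $x=x'$ implies $[\theta]=[\theta']$.
Since $x-x_0=\int e\,(f_\theta-f_{\theta_0})\,d\nu$ and $|e|\le1$, the Cauchy--Schwarz inequality and
\eqref{eq:Lambda} give
\begin{equation}\label{eq:metric}
|x-x_0|^2\le\chi(\theta),\qquad |x-x_0|\le2\rho(\theta,\theta_0)\le C|x-x_0|.
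\end{equation}

\subsection{A common Lipschitz expansion}

Let $G:=W(\sqrt{f_{\theta_0}}\,\xi_0)$, defined coordinatewise. It is a centered Gaussian element of $\cH$ with the
covariance of $\xi_0$. For a constant $C_0$ to be chosen, put
\[
R:=C_0n^\kappa(1+g_a(\theta_0))^{1/2},\qquad \Theta_n:=\{\theta\in\Theta_*:|x-x_0|\le R/\sqrt n\}.
\]
By \eqref{eq:gsmall}, $R\le C_0n^{1/4}$.

\begin{lemma}[Expansion of both likelihoods]\label{lem:exp}
Let $\lambda$ be either $\ell_n$ or $\tilde\ell_n$. It can be coupled with $G$ so that the following hold with high probability.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item On $\Theta_*$, $\lambda(\theta)\le\sqrt n\,\Xi\,|x-x_0|-cn|x-x_0|^2$, where $\Xi\ge0$ and $\E\Xi^q\le C$.
These constants do not depend on $C_0$, and for $\tilde\ell_n$ the bound holds almost surely.
\item The function $D:=n^{-1/2}\lambda-G+\frac{\sqrt n}2\chi$ satisfies
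$|D(\theta)-D(\theta')|\le CR^2n^{-1/2}|x-x'|$ on $\Theta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (the sample, part (a)).}
Let $P_n$ be the empirical measure and $G_n:=\sqrt n\,P_n\xi_0$. The Marcinkiewicz--Zygmund inequality in Hilbert
space bounds the $q$th moment of $\|G_n\|$ and the $(q/2)$th moment of
$\sqrt n\,\|(P_n-\E_0)\,\xi_0\otimes\xi_0\|_{\rm HS}$. Since $q\kappa=4$, the inequalities of Markov and Chebyshev
show that with high probability
\[
\max_i\Lambda(Y_i)\le n^\kappa,\qquad P_n\Lambda^3\le C_1,\qquad
\|(P_n-\E_0)\,\xi_0\otimes\xi_0\|_{\rm HS}\le n^{\kappa-1/2}.
\]
Work on this event. Both $v_\theta-v_{\theta'}$ and $v_\theta+v_{\theta'}$ are linear functionals of $\xi_0$, with norms
bounded by Lemma~\ref{lem:coord}(a). Hence
\begin{equation}\label{eq:quad}
|P_n(v_\theta^2-v_{\theta'}^2)-\chi(\theta)+\chi(\theta')|\le Cn^{\kappa-1/2}|x-x'|\,(|x-x_0|+|x'-x_0|).
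\end{equation}
Taking $\theta'=\theta_0$ and using \eqref{eq:metric} gives $P_nv_\theta^2\ge|x-x_0|^2/2$. The observations with
$\Lambda>4C_1$ contribute at most $|x-x_0|^2/4$ to this average. On the others, $|v_\theta|\le4C_1$. Finally,
\[
\log(1+v)\le v-\frac{v^2}{2(1+|v|)},\qquad nP_nv_\theta=\sqrt n\,\big(G_n(\theta)-G_n(\theta_0)\big).
\]
This proves (a) with $\Xi=C\|G_n\|$.

\smallskip
\noindent\textbf{Step 2 (the sample, part (b)).}
On $\Theta_n$ we have $|v_\theta(Y_i)|\le n^{\kappa-1/2}R\le1/2$. For $|v|\le1/2$, the derivative of
$\log(1+v)-v+v^2/2$ is at most $2v^2$ in absolute value. This remainder therefore contributes at most
$2R^2n^{-1/2}(P_n\Lambda^3)|x-x'|$ to an increment of $n^{-1/2}\ell_n$. By \eqref{eq:quad}, replacing
$P_nv_\theta^2$ by $\chi(\theta)$ costs at most $Cn^{\kappa-1/2}R|x-x'|$. Lemma~\ref{lem:coupling} provides a coupling with
$\|G_n-G\|\le3n^{2\kappa-1/2}$ with high probability, so replacing $G_n$ by $G$ costs at most $Cn^{2\kappa-1/2}|x-x'|$.
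As $n^\kappa\le CR$, part (b) follows.

\smallskip
\noindent\textbf{Step 3 (white noise).}
For $\theta,\theta'\in\Theta_*$ write
\[
u_\theta-u_{\theta'}=\sqrt{f_{\theta_0}}\,(v_\theta-v_{\theta'})(1+\omega_{\theta\theta'}),\qquad
\omega_{\theta\theta'}:=\frac2{\sqrt{1+v_\theta}+\sqrt{1+v_{\theta'}}}-1 .
\]
By \eqref{eq:Lambda}, $\omega_{\theta\theta'}$ is a $\Lambda^3$-Lipschitz function of $(x,x')$ that vanishes at $(x_0,x_0)$.
Use this representation for the pairs $(\theta,\theta')$, $(\theta,\theta_0)$ and $(\theta',\theta_0)$ in
$\langle u_\theta-u_{\theta'},u_\theta+u_{\theta'}\rangle$. Since $\E_0\Lambda^8\le C$, we obtain on $\Theta_n$
\begin{equation}\label{eq:wnquad}
\big|\|u_\theta\|_{L^2(\nu)}^2-\|u_{\theta'}\|_{L^2(\nu)}^2-\chi(\theta)+\chi(\theta')\big|\le CR^2n^{-1}|x-x'|.
\end{equation}
Next let $N_{\theta\theta'}:=W(\sqrt{f_{\theta_0}}\,\omega_{\theta\theta'}\xi_0)\in\cH$. Lemma~\ref{lem:coord}(a) gives
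\begin{equation}\label{eq:wnlin}
|W(u_\theta-u_{\theta'})-G(\theta)+G(\theta')|\le C\|N_{\theta\theta'}\|\,|x-x'|.
\end{equation}
The Gaussian process $N$ is indexed by $(x,x')\in\R^{2r}$ and vanishes at $(x_0,x_0)$. Its increments are Lipschitz in
$L^2(\Pp;\cH)$, and hence in every $L^j(\Pp;\cH)$. Chaining \cite[Corollary~2.2.5]{vdVW}, applied to $\|N\|$ with
$j>\max(2r,q)$, yields
\[
\Big(\E\sup_{|x-x_0|,\,|x'-x_0|\le t}\|N_{\theta\theta'}\|^q\Big)^{1/q}\le Ct\qquad(t>0).
\]
It is enough to take suprema over countable dense sets, since the left side of \eqref{eq:wnlin} is continuous.
With $t=\operatorname{diam}x(\Theta_*)$, \eqref{eq:metric} gives (a) for $\Xi=C(\|G\|+\sup\|N\|)$. With $t=R/\sqrt n$,
the supremum is at most $n^{\kappa-1/2}R$ with high probability. Then \eqref{eq:wnquad} and \eqref{eq:wnlin} give (b).
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

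\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (reduction to one random set).}
Let $\lambda$ be either criterion. Every maximizer of $\lambda-g_a$ has $\lambda\ge-g_a(\theta_0)\ge-\sqrt n$.
With high probability, Lemmas~\ref{lem:far} and \ref{lem:exp}(a) apply and $\Xi\le n^\kappa$. All maximizers then lie in
$\Theta_*$ and satisfy
\[
\sqrt n\,|x-x_0|\le n^\kappa/c+(g_a(\theta_0)/c)^{1/2}.
\]
They therefore lie in $\Theta_n$ if we choose $C_0:=c^{-1}+c^{-1/2}$. Define
\[
\Psi:=G-\tfrac{\sqrt n}2\chi-n^{-1/2}g_a,\qquad \eps:=CR^2n^{-1/2},
\]
with $C$ from Lemma~\ref{lem:exp}(b), and
\[
\cE:=\{\theta\in\Theta_n:\ \Psi(\theta')\le\Psi(\theta)+\eps|x'-x|\text{ for all }\theta'\in\Theta_n\}.
\]
The set $\cE$ is a function of $G$. Under the respective couplings, each of the nonempty sets $\widehat\Theta_n$ and
$\widetilde\Theta_n$ is contained in $\cE$ with high probability. All four probabilities in the theorem thus lie between
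$\Pp(\cE\subseteq B_a)-Cn^{-1/2}$ and $\Pp(\cE\cap B_a\ne\varnothing)+Cn^{-1/2}$. It remains to bound the probability
that $\cE$ meets both $B_a$ and its complement.

\smallskip
\noindent\textbf{Step 2 (an independent linear term).}
We have $h_j=\E_0[e_j\xi_0]$. For $k\in\cH$, the Cauchy--Schwarz inequality gives
\[
\sum_{j\le r}\langle h_j,k\rangle^2\le\E_0|e|^2\cdot\E_0\langle\xi_0,k\rangle^2\le\E\langle G,k\rangle^2 .
\]
We may therefore realize $G$ as $\sum_jZ_jh_j+H$, where $Z$ has law $\gamma_r$ and $H$ is an independent centered
Gaussian element of $\cH$ with $\E\|H\|^2\le C$.

\smallskip
\noindent\textbf{Step 3 (three small balls).}
Put $s:=n^{-1/(2J)}$. Fix $\theta_1,\theta_2\in\Theta_*$, and let $V$ be the compact set of points of $\Theta_n$ at distance
at most $s$ from $\{\theta_0,\theta_1,\theta_2\}$. Take $b$ from Lemma~\ref{lem:coord}(b), and put
$M:=\E_0[b(\xi_0)b(\xi_0)^\top]$ and
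\[
\Psi_V(\theta):=(Z+b(H))\cdot x-\tfrac{\sqrt n}2(x-x_0)^\top M(x-x_0)-n^{-1/2}g_a(\theta).
\]
For $\theta,\theta'\in V$, that lemma gives
\begin{align*}
v_\theta-v_{\theta'}&=b(\xi_0)\cdot(x-x')+O(s^J\Lambda|x-x'|),\\
v_\theta+v_{\theta'}&=b(\xi_0)\cdot(x+x'-2x_0)+O(s^J\Lambda R/\sqrt n).
\end{align*}
Multiply these, take expectations, and apply the lemma also to $H$. It follows that the increments of $\Psi-\Psi_V$ on $V$ are at
most $Cs^J(\|H\|+R)|x-x'|$. Put $\eps_H:=\eps+Cn^{-1/2}(\|H\|+R)$.

Now condition on $H$. Let $S:=x(V)$ and $B:=x(V\cap B_a)$, and for $\bar x\in S$ let
\[
A(\bar x):=b(H)\cdot\bar x-\tfrac{\sqrt n}2(\bar x-x_0)^\top M(\bar x-x_0)
-n^{-1/2}\min\{g_a(\theta):\theta\in V,\ x(\theta)=\bar x\}.
\]
The minimum is attained and $A$ is upper semicontinuous, because $V$ is compact and $g_a$ is lower semicontinuous.
If $\theta\in\cE\cap V$, then $x(\theta)$ belongs to the set $E(Z,\eps_H)$ of $(S,A)$. Since $B_a$ is identifiable,
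$x(\theta)\in B$ holds exactly when $\theta\in B_a$.

The triple $(S,A,B)$ belongs to a single definable family. Indeed, $x(\cdot)$ is a fixed analytic map near $K$, and we may treat
$a,\theta_0,\theta_1,\theta_2,s,R,n$, the matrix $M$ and the vector $b(H)$ as free real parameters. How $M$ depends on
$\theta_0$ is irrelevant. Theorem~\ref{thm:stab}, followed by integration over $H$, gives
\[
\Pp(\cE\cap V\text{ meets both }B_a\text{ and }\Theta\setminus B_a)\le C\,\E\eps_H\le CR^2n^{-1/2}.
\]

\noindent\textbf{Step 4 (union bound).}
The set $\Theta_*$ has an $s$-net with at most $Cs^{-p}$ points. If $\cE$ meets both $B_a$ and its complement, so does
$\cE\cap V$ for some pair $\theta_1,\theta_2$ in the net. There are at most $Cn^{p/J}\le Cn^\kappa$ pairs. The probability is therefore at most
\[
Cn^\kappa R^2n^{-1/2}\le C(1+g_a(\theta_0))\,n^{-1/2+3\kappa},
\]
and $3\kappa=\eta$.
\end{proof}

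\subsection{Likelihood ratios and uniform confidence sets}\label{sec:inference}

For a nonempty closed hypothesis $\Omega\subseteq\Theta$, put $\LR_n(\Omega):=2(\max_\Theta\ell_n-\max_\Omega\ell_n)$.
Define $\widetilde\LR_n(\Omega)$ in the same way from $\tilde\ell_n$.

\begin{corollary}[Uniform null approximation]\label{cor:LR}
Under Assumption~\ref{ass}, let $(\Omega_a)$ be a definable family of nonempty closed identifiable sets. For every $\eta>0$
there is $C$ such that
\[
\sup_a\ \sup_{\theta_0\in\Omega_a}\ \sup_{t\ge0}
\big|\Pp_{\theta_0}(\LR_n(\Omega_a)\le t)-\Pp_{\theta_0}(\widetilde\LR_n(\Omega_a)\le t)\big|\le Cn^{-1/2+\eta}.
\]
\end{corollary}

\begin{proof}
The penalty $g_{a,t}:=(t/2)\mathbf 1_{\Theta\setminus\Omega_a}$ is lower semicontinuous and vanishes at $\theta_0$.
For either criterion, the statistic is at most $t$ exactly when a penalized maximizer lies in $\Omega_a$. Apply
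Theorem~\ref{thm:main}.
\end{proof}

Let $\psi:\Theta\to\R^l$ be continuous, definable and identifiable, and fix $\alpha\in(0,1)$. For $t\in\psi(\Theta)$, let
$c_n(t)$ be the supremum over $\theta_0\in\psi^{-1}(t)$ of the $(1-\alpha)$-quantile of $\widetilde\LR_n(\psi^{-1}(t))$. Set
\[
\mathcal C_n:=\{t\in\psi(\Theta):\ \LR_n(\psi^{-1}(t))\le c_n(t)\}.
\]

\begin{corollary}[Coverage and size]\label{cor:CI}
Under Assumption~\ref{ass}:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $\eta>0$, $\inf_{\theta_0}\Pp_{\theta_0}(\psi(\theta_0)\in\mathcal C_n)\ge1-\alpha-Cn^{-1/2+\eta}$.
\item The critical values $c_n(t)$ are bounded in $n$ and $t$.
\item For every $\tau>0$ there is $C_\tau$ such that, for all $n$ and $\theta_0$, with probability at least $1-\tau$,
\[
\mathcal C_n\subseteq\{\psi(\theta):\rho(\theta,\theta_0)\le C_\tau/\sqrt n\}.
\]
\end{enumerate}
\end{corollary}

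\begin{proof}
Part (i) follows from Corollary~\ref{cor:LR}. Under the null, $\widetilde\LR_n\le2\max_\Theta\tilde\ell_n$. By \eqref{eq:far} and
Lemma~\ref{lem:exp}(a), this is at most $C(\Xi^2+(W^*)^2)$, which has bounded mean. This proves (ii).

By (ii), every point of $\mathcal C_n$ is $\psi(\theta)$ for some $\theta$ with $\ell_n(\theta)\ge-C$. Lemmas~\ref{lem:far} and
\ref{lem:exp}(a), with \eqref{eq:metric}, show that with high probability all such $\theta$ satisfy
$\sqrt n\,\rho(\theta,\theta_0)\le C(1+\Xi)$. This proves (iii) for large $n$. For the remaining $n$, use $\rho\le\sqrt2$.
\end{proof}

\begin{remark}[The scale in (iii) is optimal]
If $\rho(\theta,\theta_0)\le\tau/\sqrt n$, the two sample laws are within $\tau$ in total variation. Any confidence set with uniform
coverage $1-\alpha$ must then contain $\psi(\theta)$ with probability at least $1-\alpha-\tau$ under $\theta_0$.
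\end{remark}

\section{Folded normal models and finite Gaussian mixtures}\label{sec:examples}

\subsection{Envelopes}

Write $\varphi(y;\mu,\Sigma)$ for the normal density on $\R^d$.

\begin{proposition}[Verification of Assumption~\ref{ass}]\label{prop:examples}
Let $\Theta$ be compact and definable, and let
\[
f_\theta(y)=\sum_{j=1}^k\pi_j(\theta)\,\varphi(y;\mu_j(\theta),\Sigma_j(\theta)).
\]
Suppose that $\pi_j,\mu_j,\Sigma_j$ are analytic near $\Theta$, and that on $\Theta$ the weights form a probability vector and the
covariances are positive definite. Then Assumption~\ref{ass} holds if either \textup{(a)} all weights are positive on $\Theta$, or
\textup{(b)} $\Sigma_1=\dots=\Sigma_k$ on $\Theta$.
\end{proposition}

\begin{proof}
Compactness gives $f_\theta(y)\le Ce^{-c|y|^2}$, which proves part (i) of the assumption. Write $\varphi_j(\theta)$ for the $j$th
component density, and let $\theta'\in[\theta_*]$, so that $f_{\theta'}=f_{\theta_*}$. Given $\tau>0$, for all complex $\theta$ within a
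small distance of $\theta'$, uniform in $\theta'$,
\[
e^{-\tau(1+|y|^2)}\le|\varphi_j(\theta)/\varphi_j(\theta')|\le e^{\tau(1+|y|^2)}.
\]
In case (a) we may also arrange $1/2\le|\pi_j(\theta)|/\pi_j(\theta')\le2$. Summing over $j$ gives both envelope bounds with
$F=2e^{\tau(1+|y|^2)}$. In case (b), the components at $\theta'$ have equal covariances and bounded means, so each is within a factor
$e^{C(1+|y|)}$ of $f_{\theta'}$. The weights are bounded near $\Theta$ and form a probability vector on it. Hence
$F=Ce^{C|y|+\tau|y|^2}$ works. In both cases $\E_*F^m<\infty$ once $\tau$ is small.
\end{proof}

The case $k=1$ includes factor analysis on compact sets of nonsingular covariances. Assumption~\ref{ass} also holds, with constant $F$,
for positive analytic probabilities on a finite sample space.

\subsection{Folded normal models}

Let $\Gamma\subset O(d)$ be a finite group, and observe the $\Gamma$-orbit of a $N(\mu,\Sigma)$ vector. The likelihood ratios and Hellinger
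distances are those of
\[
f_{\mu,\Sigma}=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\varphi(\cdot\,;\gamma\mu,\gamma\Sigma\gamma^\top).
\]
Let $\Theta$ be a compact, semialgebraic, $\Gamma$-invariant set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite.
Proposition~\ref{prop:examples}(a) applies. The classes are the orbits, by identifiability of finite normal mixtures \cite{YS}.
The orbit distance $d_\Gamma(\theta,\theta'):=\min_\gamma|\theta-\gamma\theta'|$ is semialgebraic. Write
$d_H(Q,[\theta_0]):=\sup_{\theta\in Q}d_\Gamma(\theta,\theta_0)$. Theorem~\ref{thm:main}, applied to closed $d_\Gamma$-balls, gives the following.

\begin{corollary}[Law of the orbit-Hausdorff error]
In this model, for every $\eta>0$, the unpenalized maximizer sets satisfy
\[
\sup_{\theta_0\in\Theta}\ \sup_{t\ge0}
\big|\Pp\big(d_H(\widehat\Theta_n,[\theta_0])\le t\big)-\Pp\big(d_H(\widetilde\Theta_n,[\theta_0])\le t\big)\big|\le Cn^{-1/2+\eta}.
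\]
\end{corollary}

The next result answers the question of uniform coverage in \cite{Mallik} on compact parameter sets.

\begin{corollary}[The folded normal with unknown variance]
Let $Y=|X|$ with $X\sim N(\mu,\sigma^2)$, where $|\mu|\le\bar\mu$ and $0<\underline\sigma\le\sigma\le\bar\sigma$. For every $\eta>0$, the set
$\mathcal C_n$ for $\psi=|\mu|$ has coverage at least $1-\alpha-Cn^{-1/2+\eta}$ at every parameter value. Its diameter is
\[
O_p\big(\min\{n^{-1/8},\ n^{-1/2}|\mu_0|^{-3}\}\big),
\]
uniformly in $(\mu_0,\sigma_0)$.
\end{corollary}

\begin{proof}
We have $2\mu^4=3(\E Y^2)^2-\E Y^4$. By the Cauchy--Schwarz inequality, both moments are Lipschitz in $\rho$ on the parameter set. Hence
$|\mu^4-\mu_0^4|\le C\rho(\theta,\theta_0)$. Also $|\mu^4-\mu_0^4|$ is at least $(|\mu|-|\mu_0|)^4$ and at least
$|\mu_0|^3\,\big||\mu|-|\mu_0|\big|$. Apply Corollary~\ref{cor:CI}.
\end{proof}

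\begin{remark}[The rate at $\mu_0=0$]
The rate $n^{-1/8}$ is known for the equivalent symmetric mixture \cite{Dwivedi}. It cannot be improved when $\sigma_0$ is interior.
For $\sigma_0=1$, the $\chi^2$ divergence of $(\mu,\sqrt{1-\mu^2})$ from $(0,1)$ is
\[
(1-\mu^4)^{-1/2}e^{-\mu^4/(1-\mu^4)}\cosh\frac{\mu^2}{1-\mu^4}-1=\frac{\mu^8}6+O(\mu^{12}).
\]
So the $n^{1/4}$ law proved in \cite{Mallik} for known variance does not extend to unknown variance, although remarks there suggest that it does.
\end{remark}

\subsection{Finite Gaussian mixtures}

Proposition~\ref{prop:examples}(a) covers the sieves of \cite{Mallik}, on which the weights are bounded below and the means and log-scales are
bounded. Components may coincide or be arbitrarily close. By \cite{YS}, two parameters are in the same class exactly when their mixing measures
agree. We obtain the following approximations, each uniform over all true parameters in a fixed sieve.
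\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A Wasserstein distance of integer order between mixing measures is definable and identifiable. The law of this error for the MLE is
within $Cn^{-1/2+\eta}$ of its white noise counterpart in Kolmogorov distance.
\item The hypothesis of at most $k_0$ distinct components is closed, semialgebraic and identifiable, so Corollary~\ref{cor:LR} applies to it.
\item The number of distinct components is lower semicontinuous. Taking $g_a$ to be $a$ times this number, with $a=O(\log n)$, shows that the
selection probabilities of BIC in the two experiments differ by $O(n^{-1/2+\eta})$.
\item For the ridge penalty $n\lambda_n\sum_j(\mu_j^2+\log^2\sigma_j)$, the bound in Theorem~\ref{thm:main} is at most
$C(n^{-1/2}+n^{1/2}\lambda_n)\,n^\eta$.
\end{enumerate}
For mixtures with a common covariance, part (b) of the proposition extends (i) and (ii) to the closed weight simplex.

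\section{Discussion and further directions}

\subsection{Summary}

Under Assumption~\ref{ass}, the Hellinger geometry of a model determines the law of its MLE on definable identifiable events, up to
$O(n^{-1/2+\eta})$. Apart from the factor $n^\eta$, this is the accuracy of the normal approximation in a regular model. Singularities can make
estimation very slow, but they do not change the exponent in this approximation.

\subsection{Limitations and open problems}

We have not removed the factor $n^\eta$. It enters through the covering by small balls, the truncations and the coupling. The constant $C$
comes from finiteness arguments and is not explicit. The white noise law has no closed form in general and must be simulated.
The theorem does not cover misspecified models or growing parameter sets. It also does not cover mixtures with both unequal variances and
vanishing weights, where likelihood ratios can have heavy tails.

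\appendix

\section{Division with bounds}

For an open set $V\subset\mathbb C^l$, let $\cO(V)$ be the real Banach algebra of bounded holomorphic functions on $V$ that are real on $V\cap\R^l$.

\begin{lemma}[Division lemma]\label{lem:division}
Let $K'\subset\R^l$ be a finite union of compact boxes, and let $V$ be a complex neighborhood of $K'$. Let $\cH$ be a real Hilbert space with a
dense subspace $\cH_0$, and let $T:\cH\to\cO(V)^N$ be bounded and linear. Then there are $h_1,\dots,h_r\in\cH_0$, a complex neighborhood $V'$ of
$K'$, and a bounded linear map $\beta:\cH\to\cO(V')^r$ such that
\[
Th=\sum_{j=1}^r\beta_j(h)\,Th_j\quad\text{on }K',\qquad h\in\cH .
\]
\end{lemma}

\begin{proof}
The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian \cite[Th\'eor\`eme~I.9]{Frisch}. The module generated by
the germs along $K'$ of all the $Th$ therefore has finitely many generators $Th_1,\dots,Th_r$, with $h_j\in\cH$.

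Let $V_i$ be the complex $1/i$-neighborhood of $K'$. Let $\mathcal D_i$ be the set of $h$ for which $Th=\sum_j\beta_jTh_j$ on $K'$ has a solution
$\beta\in\cO(V_i)^r$ with $|\beta|\le i$. These sets are convex and symmetric, they are closed by Montel's theorem, and they cover $\cH$. By Baire's
theorem, some $\mathcal D_i$ contains a ball about the origin.

For this $i$, let $\beta(h)$ be the solution of least $L^2(V_i)$ norm among square integrable holomorphic maps that are real at real points. It is the
unique solution orthogonal to the closed space of solutions for $h=0$, so it is linear in $h$. Its $L^2$ norm is at most $C\|h\|$, and hence so is its
supremum on $V':=V_{2i}$.

Finally, choose $h_k'\in\cH_0$ close to $h_k$. On $K'$,
\[
Th_k'=\sum_j\big(\delta_{kj}+\beta_j(h_k'-h_k)\big)\,Th_j .
\]
This matrix is close to the identity, so it is invertible over $\cO(V')$. We may therefore replace the $h_k$ by the $h_k'$.
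\end{proof}

\section{Gaussian coupling}

We use the following theorem of Zaitsev \cite[Theorem~1.1]{Zaitsev}. Let $S$ be a sum of independent centered vectors in $\R^N$, each of norm at most
$\tau$, and let $S'$ be centered Gaussian with the same covariance. There is an absolute constant $c_0$ such that, for all Borel sets $A$ and all $t>0$,
\begin{equation}\label{eq:zaitsev}
\Pp(S\in A)\le\Pp(\operatorname{dist}(S',A)\le t)+c_0N^{5/2}\exp\Big(-\frac t{c_0N^{5/2}\tau}\Big).
\end{equation}
No condition on the covariance is needed.

\begin{lemma}[Coupling]\label{lem:coupling}
In the setting of Section~\ref{sec:main}, the sample can be coupled with $G$ so that $G_n=n^{-1/2}\sum_i\xi_0(Y_i)$ satisfies
$\Pp(\|G_n-G\|>3n^{2\kappa-1/2})\le C/n$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\ell^2$ onto the coordinates with $|\alpha|\le C_2\log n$. Its rank is $N\le C(\log n)^p$. By \eqref{eq:decay},
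$\|\xi_0-\Pi\xi_0\|\le C\Lambda/n$ if $C_2$ is large. Put
\[
\zeta:=\Pi\xi_0\mathbf 1\{\Lambda\le n^\kappa\}-\E_0\big[\Pi\xi_0\mathbf 1\{\Lambda\le n^\kappa\}\big].
\]
Then $\|\zeta\|\le2n^\kappa$. Since $(q-2)\kappa\ge2$, we also have $\E_0\|\xi_0-\zeta\|^2\le Cn^{-2}$.

Let $S:=n^{-1/2}\sum_i\zeta(Y_i)$ and $S':=W(\sqrt{f_{\theta_0}}\,\zeta)$. Both $\|G_n-S\|$ and $\|G-S'\|$ have second moment at most $Cn^{-2}$. Each
therefore exceeds $t:=n^{2\kappa-1/2}$ with probability at most $C/n$. Apply \eqref{eq:zaitsev} with $\tau=2n^{\kappa-1/2}$. Its error term is at most $C/n$,
because $t/\tau=n^\kappa/2$. For every closed $A\subseteq\ell^2$ we obtain
\[
\Pp(G_n\in A)\le\Pp(\operatorname{dist}(G,A)\le3t)+C/n .
\]
Strassen's theorem \cite{Strassen} gives a joint law of $(G_n,G)$ with the required property. Drawing $G$ from its conditional law given $G_n$ couples it
with the sample.
\end{proof}

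\end{document}
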